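# Appraising Data for a Secret Model: Free Samples Simulate Any Conversation, up to a Logarithmic Loss in Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller holds data, a machine learner holds a secret model, and neither alone can tell how useful the data is. Chen, Li and Xu (2022) let the seller find out by giving away some data points, and ask whether a better mechanism exists. We compare this approach with arbitrary conversations, in which the parties may exchange any messages over polynomially many rounds. We assume $n$ independent data points over bounded alphabets, known marginals bounded away from zero, and parties who follow the protocol.

We prove that a conversation revealing $c$ bits can be simulated *exactly* by adaptively sharing $O((c+1)/\log n)$ data points in expectation. The shared points must be $O(\log n)$ times more strongly correlated with the model than the points the conversation is about. This has two consequences for pricing.

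1. For large homogeneous data sets with inverse-logarithmic correlation, sharing $\tilde O(c/\epsilon)$ ordinary points matches the posted-price revenue of any such conversation, up to $\epsilon$ and the value of those points.
2. For heterogeneous data of any strength, sharing matches the precision of any such conversation up to polylogarithmic factors, whenever the quantity being estimated scales as a fixed power of the correlation.

In particular, appraising a secret linear model with $d$ features to inverse-polylogarithmic precision takes $\tilde\Theta(\sqrt d)$ bits in the worst case, even with interaction.

## 1. Introduction

The value of information is hard to demonstrate without disclosing it (Arrow, 1962). Chen, Li and Xu (2022) observed that for training data the difficulty has two sides. The quality of the data depends on the learner's model, and the learner (he) guards his model as closely as the seller (she) guards her data. In their mechanism, the seller hands over a subset of the data, both parties see how it performs, and she prices the rest.

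Their signals are restricted to subsets, and they leave open whether the seller can do better by other means. There are two ways to relax the restriction:

- *Richer messages*: The seller could send a hash, a sketch or a synthetic data set. One bit of such a message can depend on all the data.
- *Interaction*: The learner could reply with a compressed gradient or a question, the seller could tailor her next message to it, and so on.

We call any such exchange a *conversation*, and measure it by the information it reveals about the data and the model together. We ask whether a conversation can say much about the quality while revealing far less than a free sample would.

**Challenges.** Converting a conversation into a sample is difficult for two reasons. First, a short conversation may touch every data point slightly, so there is no evident subset to share. Second, which points matter may depend on the other points and on earlier messages. Any rule for deciding what to share thus creates new dependence on the data, which must be simulated in turn.

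**Results and Techniques.** We work with independent data points over bounded alphabets, whose marginals are known and bounded away from zero. To *dilute* data by a factor $K$ is to divide its correlation with the model by $K$. For conversations with $R$ rounds we take $K=O(\log(n+R))$.

Theorem 3.1 shows that any conversation about diluted data has an exact simulation that only shares undiluted points, chosen adaptively. If the conversation reveals $c$ bits, the simulation shares $O((c+1)/K)$ points in expectation. One simulation works for all qualities, and hence for all priors and valuations. Some dilution is necessary (Remark 3.1).

We then remove the dilution in two settings. In large homogeneous data sets with correlation $O(1/K)$, several ordinary points can stand in for one stronger point, which gives a revenue guarantee (Theorem 4.1). For heterogeneous data of any strength, dilution merely rescales quantities such as the advantage of the best classifier, which gives a precision guarantee (Theorem 5.1).

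For linear regression with $d$ features and polynomially many points, we obtain an $\Omega(\sqrt d)$ lower bound at precision $\Theta(1/\log^2 d)$. A random sample matches it up to logarithms (Theorem 5.2).

The proof removes the data points from the conversation one at a time. Suppose the messages move the beliefs about the two sides of a point by $\alpha$ and $\beta$. The point's quality affects the transcript only through the product $\alpha\beta$, while the conversation spends about $\alpha^2+\beta^2$ information on it. We reproduce this effect by sharing the point with probability about $(\alpha^2+\beta^2)/K$. Announcing that decision reveals $O(\log(n+R))$ new bits, and our choice of $K$ makes these at most half of the information removed.

**Related Works.** Agarwal et al. (2019) price data in a marketplace that sees both the data and the model. Ananthakrishnan et al. (2026) study free samples offered by competing sellers who know their own quality. Azar et al. (2026) give interactive proofs by which a seller certifies an additive value that she can compute herself. In our setting neither party can compute the value alone.

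Hadar et al. (2019) show that, for estimating a single correlation, interaction beats raw samples by only a constant factor. Our theorem concerns arbitrary tasks involving $n$ unknown correlations.

Technically, Theorem 3.1 is a query-to-communication lifting theorem. The randomized lifting theorems of Göös et al. (2020), Chattopadhyay et al. (2021) and Manor and Meir (2022) need at least logarithmically many bits per coordinate and inverse-polynomial discrepancy. Ours allows one bit per party, with inverse-logarithmic correlation.

The closest earlier bounds to Theorem 5.2 that we know have exponent at most $1/3$. For the two-party XOR version of Forrelation with an inverse-logarithmic gap, Girish et al. (2021) proved $\tilde\Omega(d^{1/4})$ and Girish et al. (2023) proved $\tilde\Omega(d^{1/3})$. Corollary 5.3 gives the optimal exponent $1/2$, at gap $\Theta(1/\log^2 d)$. For the related vector-in-subspace problem with a constant gap, Raz (1999) gave $O(\sqrt d)$ and Klartag and Regev (2011) gave $\Omega(d^{1/3})$. Our result does not cover constant gaps.

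Our proof borrows the coordinate-by-coordinate accounting of information complexity (Bar-Yossef et al., 2004) and the dyadic stopping times of martingale atomic decompositions (Herz, 1974). Charging a simulation for the information it reproduces also appears in query composition (Ben-David and Blais, 2020).

## 2. Preliminaries

**Data and quality.** There are $n$ data points. For point $i$, the seller holds $Y_i$, such as a label, and the learner holds $X_i$, such as the output of his secret model on that point. The pairs $(X_i,Y_i)$ are independent, with laws $q_i$. We call $q=(q_1,\dots,q_n)$ the *quality vector*.

The marginals $\mu_i$ of $X_i$ and $\nu_i$ of $Y_i$ are known, so neither party alone learns anything about $q$. Every symbol has marginal probability at least $\lambda>0$. We treat $\lambda$ as a constant in asymptotic statements.

The $K$-fold *dilution* of $q$ is
$$q_i^{(K)}=\Big(1-\frac1K\Big)\mu_i\otimes\nu_i+\frac1K\,q_i .$$
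In the *binary case*, $X_i$ and $Y_i$ are uniform signs. We then identify $q_i$ with $\mathbb E[X_iY_i]\in[-1,1]$, so that $q^{(K)}=q/K$.

**Conversations.** A conversation is a finite rooted tree whose internal nodes belong to the seller, the learner or a public coin. At her nodes, the seller picks a child with probabilities depending on the node and on $Y$. The learner does the same using $X$. Messages may be arbitrarily long.

The *transcript* $\Pi$ is the leaf reached, and the *information revealed* is $I_q(\Pi;X,Y)$, in nats. This is at most the number of bits that the parties send.

The probability of reaching a node $v$ factors as
$$\Pr(v\mid X,Y)=A(v\mid Y)\,B(v\mid X)\,C(v), \tag{1}$$
where the factors collect the moves of the seller, the learner and the coins. The same factorization holds if the parties keep private randomness and memory. They can then be replaced by memoryless parties whose move probabilities are the ratios of consecutive values of $A$ and $B$. We use this standard equivalence freely.

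**Sharing mechanisms.** A sharing mechanism is a tree with only coin nodes and *sharing nodes*. A sharing node labelled $i$ makes $(X_i,Y_i)$ public, and no label repeats along a path. This is costly signaling by subsets, with the subset chosen adaptively.

**Revenue.** Following Chen et al. (2022), $q$ has a common prior, and the learner has an independent private type $b$ among $k$ ordered types. His value for the data is $v(q,b)\in[0,1]$, non-decreasing in $b$. Let $\Phi(b)$ be the probability that his type is at least $b$.

The parties carry out the signaling stage faithfully, and it does not depend on $b$. The seller then posts a price determined by the transcript. Define
$$R^{\mathcal D}=\mathbb E\Big[\max_b\ \Phi(b)\,\mathbb E[v(q,b)\mid \Pi,X]\Big]. \tag{2}$$
This bounds the revenue from above even if signaling destroys no sales value.

For a sharing mechanism, the unshared $X_i$ carry no information about $q$, so the inner expectation is public. Let $\Delta$ be a public upper bound on the value of the shared points to any type. Lowering the optimal price by $\Delta$ earns at least $R^{\mathcal D}-\mathbb E\Delta$.

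## 3. Replacing Conversations with Shared Data

Given an upper bound $R$ on the depth of the conversation, set
$$\Lambda=\ln\big(4(n+1)(R+4n)\big),\qquad K=100\,\Lambda/\lambda^2 . \tag{3}$$
We have not optimized the constants.

**Theorem 3.1** *For every conversation of depth at most $R$, there is a sharing mechanism with the following properties for every quality vector $q$.*

1. *Its output on data of quality $q$ has exactly the law of the conversation's transcript on data of quality $q^{(K)}$.*
2. *It shares at most $\big(I_{q^{(K)}}(\Pi;X,Y)+2\big)/\Lambda$ points in expectation.*

The proof passes through hybrids. A *level-$i$ protocol* is a tree with all four kinds of nodes, subject to two rules:

- The parties' inputs are only the points $j>i$, which have the diluted laws $q_j^{(K)}$.
- Sharing nodes have labels $j\le i$, with no repeats on a path, and return independent draws from the undiluted laws $q_j$.

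The factorization (1) still holds, with the sharing nodes absorbed into $C$. Only $C$ depends on $q$. A level-$0$ protocol is a conversation. In a level-$n$ protocol the parties have no inputs, so it is a sharing mechanism.

**Lemma 3.2** *Let $\mathcal P$ be a level-$(i-1)$ protocol of depth at most $R+4n$, with transcript $\Pi$. Write $Z=(X_j,Y_j)_{j>i}$. There is a level-$i$ protocol $\mathcal P'$, deeper by at most $4$, whose transcript has the form $(\Pi,\Gamma)$ and which satisfies the following for every $q$.*

*(a) The pair $(\Pi,Z)$ has the same law in $\mathcal P$ and $\mathcal P'$.*

*(b) The probability $p_i$ that $\mathcal P'$ shares point $i$ satisfies $2\Lambda p_i\le\delta_i+1/n$, where $\delta_i=I(\Pi;X_i,Y_i\mid Z)$ is computed in $\mathcal P$.*

*(c) $I(\Gamma;Z\mid\Pi)\le\Lambda p_i+1/n$.*

To prove the lemma, we let the parties invent their sides of point $i$ independently. This omits a correction to the law of $\Pi$, which is a product of two martingales. We split the correction by scale. A public coin selects scale $\varepsilon$ with probability of order $\varepsilon^2/K$. If the designated party's martingale reaches that scale, the point is shared and the parties apply an amplified correction. The full proof is in Appendix A.

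**Proof of Theorem 3.1.** Apply Lemma 3.2 for $i=1,\dots,n$. The depth never exceeds $R+4n$. Let $\Pi_i=(\Pi_{i-1},\Gamma_i)$ be the transcript at level $i$. The final mechanism outputs $\Pi_0$, which has the required law by (a). Also by (a), later steps do not change the probability of sharing point $i$. Hence the expected number of shared points is $S=\sum_i p_i$.

Let $Z_i=(X_j,Y_j)_{j>i}$ and $I_i=I(\Pi_i;Z_i)$. The chain rule and (a) give
$$I_{i-1}=I(\Pi_{i-1};Z_i)+\delta_i,\qquad I_i=I(\Pi_{i-1};Z_i)+I(\Gamma_i;Z_i\mid\Pi_{i-1}).$$
Since $I_n=0$, summing and using (c) gives $\sum_i\delta_i\le I_0+\Lambda S+1$. By (b),
$$2\Lambda S\le\sum_i\delta_i+1\le I_0+\Lambda S+2 .$$
Therefore $S\le(I_0+2)/\Lambda$. □

**Remark 3.1** *The theorem is false without dilution. In the binary case with $q\in\{\pm1\}^n$, the two bits $\prod_iX_i$ and $\prod_iY_i$ determine $\prod_iq_i$, whereas a sharing mechanism needs all $n$ points. It is also essential to count what the learner reveals. Otherwise he could send $X$ for free and let the seller announce the appraisal.*

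## 4. Pricing Homogeneous Data

Suppose the data is a union of homogeneous data sets, meaning that points in the same set have the same law $q_i$. The number of sets and the prior are arbitrary. Call $q$ *weak* if
$$q_i\ge\Big(1-\frac1{2K}\Big)\mu_i\otimes\nu_i\quad\text{pointwise, for all } i .$$
In the binary case this says $|q_i|\le 1/(2K)$. For weak data, the conversation and the sharing mechanism can be compared on the same data.

**Theorem 4.1** *Let the prior be supported on weak quality vectors. Consider a conversation of depth less than $R$ that reveals at most $c$ nats for each of them. For every $\epsilon\in(0,1)$ there is*
$$t=O\Big(\frac{c+\ln k+1}{\epsilon}\,\ln^2\frac{n+R}{\epsilon}\Big)$$
*such that, if every data set has at least $t$ points, some mechanism sharing at most $t$ points earns at least the conversation's revenue minus $\epsilon+\mathbb E\Delta$.*

We append the learner's optimal threshold type to the conversation and simulate it by Theorem 3.1. Each stronger point that the simulation requests is manufactured from a batch of ordinary points. The proof is in Appendix B.

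Thus, in this regime, a conversation can improve on subsets by at most $\epsilon$ plus the value of $t$ data points. This holds even if the conversation itself costs the seller nothing.

## 5. Pricing Heterogeneous Data

We now let every point have its own quality, with no weakness assumption.

### 5.1. Precision of Appraisal

A conversation or sharing mechanism *appraises $f$ with error $\epsilon$* if its transcript determines an estimate $\hat f$ with $\mathbb E_q|\hat f-f(q)|\le\epsilon$ for every $q$. We say $f$ has *degree $m$* if $f(q^{(K)})=K^{-m}f(q)$. The binary case gives three examples.

- The additive quality $\sum_iq_i$, used by Chen et al. (2022), has degree one.
- Let the learner's classifiers predict $X_ih_i$ on point $i$, where $h$ ranges over any class $\mathcal H\subseteq\{\pm1\}^n$. The best expected accuracy exceeds $1/2$ by $\max_{h\in\mathcal H}\langle h,q\rangle/(2n)$, which has degree one.
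- The variance explained by linear regression has degree two (Section 5.2).

**Theorem 5.1** *Let $f$ have degree $m$. Suppose a conversation of depth at most $R$ appraises $f$ with error $\epsilon$ and reveals at most $c$ nats for every $q$. Then a sharing mechanism appraises $f$ with error $K^m\epsilon$, sharing at most $(c+2)/\Lambda$ points in expectation.*

*If also $v(q,b)=u(f(q),b)$, with $u$ being $1$-Lipschitz in its first argument, this mechanism earns at least*
$$\mathbb E\Big[\max_b\Phi(b)v(q,b)\Big]-2K^m\epsilon-\mathbb E\Delta .$$

The first term is the revenue of a trusted marketplace that learns $q$, announces it and posts a price.

**Proof:** On data of quality $q$, the mechanism of Theorem 3.1 reproduces the conversation's estimate of $f(q^{(K)})=K^{-m}f(q)$. Multiply this estimate by $K^m$ to obtain $\hat f$.

For the revenue, let $\hat b$ maximize $\Phi(b)u(\hat f,b)$. Then
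$$\Phi(\hat b)v(q,\hat b)\ge\max_b\Phi(b)v(q,b)-2|\hat f-f(q)|.$$
Since $\hat b$ is a function of the transcript, $R^{\mathcal D}$ is at least the expectation of the left side. □

Conversely, sharing $t$ points is itself a conversation of $O(t)$ bits. So conversations and sharing are equivalent for such $f$, up to the factor $K^m$ in precision.

### 5.2. Hardness of Appraising a Linear Model

In the binary case, let the learner's feature vector for point $i$ be $X_i\phi_i\in\mathbb R^d$. Let $P$ be the orthogonal projection onto the column space of the matrix with rows $\phi_i$. Since $\mathbb E[Y_i\mid X]=q_iX_i$, the best linear predictor explains a fraction
$$f_P(q)=\|Pq\|_2^2/n$$
of the label variance. The lower bound below holds even when the $\phi_i$ are public and only the signs $X_i$ are secret. In this subsection we take $R=n$ and $\lambda=1/2$ in (3), so $K=\Theta(\log n)$.

**Theorem 5.2**

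1. *For every $P$ and $0<t\le n$, sharing each point independently with probability $t/n$ appraises $f_P$ with error at most $d/n+\sqrt{2d}/t+2/\sqrt t$.*
2. *Let $d$ be a power of two and $n$ a multiple of $2d$. There is a $P$ such that every conversation of depth at most $n$ that appraises $f_P$ with error $1/(80K^2)$ reveals $\Omega(\sqrt d)$ nats for some $q$.*

For example, take $n=d^2$ with $d$ large. A random sample of $O(\sqrt d\log^2d)$ points attains error $1/(80K^2)$, and no conversation does so with $o(\sqrt d)$ bits.

The same argument gives a worst-case communication bound. Let $H$ be the $d\times d$ Walsh–Hadamard matrix, normalized to be orthogonal. For $z=(g,h)\in\{\pm1\}^{2d}$, let $\mathrm{Forr}(z)=\langle g,Hh\rangle/d$. Write $x\odot y$ for the entrywise product.

**Corollary 5.3** *Let $n=2d$, and let the two parties hold $x,y\in\{\pm1\}^{n}$. Distinguishing $\mathrm{Forr}(x\odot y)\ge1/(2K^2)$ from $|\mathrm{Forr}(x\odot y)|\le1/(50K^2)$ with bounded error requires $\Omega(\sqrt d)$ bits of randomized communication, with any number of rounds.*

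Both proofs are in Appendix C.

## 6. Conclusions and Future Works

Subsets appear to be a narrow family of signals. For independent data points with known, non-degenerate marginals, we showed that adaptively chosen subsets simulate every conversation, at a logarithmic loss in quality. Several questions remain.

- Can $K$ be made constant? The logarithm arises from announcing whether and when a point is shared.
- Can the dependence on the alphabet be removed, if the parties may select points by their contents?
- Our simulation need not be efficient, and it does not limit what cryptography can hide from computationally bounded parties. When does an efficient conversation have an efficient simulation?

## A. Proof of Lemma 3.2

Write $\mu=\mu_i$, $\nu=\nu_i$, $D=R+4n$, and
$$\rho=\frac1{\lambda^2K}=\frac1{100\Lambda}.$$
All norms in this appendix are maximum norms. We fix $Z$ and average over it when proving (b) and (c). Each party's strategy will use only that party's side of $Z$, and will not use $q$.

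### A.1. The Effect of One Point

Let $A_y(v)$ be the seller's factor in (1) when $Y_i=y$, and let $\bar A=\sum_y\nu(y)A_y$. Define $B_x$ and $\bar B$ likewise. Wherever the denominators are positive, define the vectors
$$\alpha_v(y)=\lambda\Big(\frac{A_y(v)}{\bar A(v)}-1\Big),\qquad \beta_v(x)=\lambda\Big(\frac{B_x(v)}{\bar B(v)}-1\Big).$$

Let $\mathbb P_0=\bar A\,\bar B\,C$. This is the law of $\Pi$ when $X_i$ and $Y_i$ are independent, and the parties can generate it without point $i$.

Under $\mathbb P_0$, the posterior of $(X_i,Y_i)$ at $v$ is a product. Its $Y_i$-marginal is $\nu_v=\nu\cdot(1+\alpha_v/\lambda)$, and its $X_i$-marginal $\mu_v$ is analogous. Since $\nu(y)\ge\lambda$,
$$\|\alpha_v\|\le d_{\mathrm{TV}}(\nu_v,\nu)\le1, \tag{4}$$
and likewise for $\beta_v$.

Now average (1) over $(X_i,Y_i)\sim q_i^{(K)}$. The vectors $\alpha_v$ and $\beta_v$ have mean zero under $\nu$ and $\mu$. So the true law of $\Pi$ is
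$$\mathbb P(\pi)=\mathbb P_0(\pi)\,\ell(\pi),\qquad \ell(\pi)=1+\rho\,\mathbb E_{(x,y)\sim q_i}\big[\alpha_\pi(y)\beta_\pi(x)\big]. \tag{5}$$

### A.2. Splitting by Scale

The vector $\alpha$ is zero at the root and changes only at the seller's nodes. At such a node $v$, she picks child $v'$ with probability $\bar A(v')/\bar A(v)$ under $\mathbb P_0$, and the mean of $\alpha_{v'}$ is $\alpha_v$.

We let her make this choice gradually and in private. She names the children by binary strings of equal length and draws the bits in order. For each bit, she starts a Brownian motion at the conditional probability that the bit is $1$, and runs it until it hits $0$ or $1$. The conditional expectation of $\alpha_{v'}$ then moves continuously from $\alpha_v$ to its realized value.

Joining her turns together gives a continuous bounded martingale $\alpha_s$. She can compute it, and it is constant outside her turns. The learner builds $\beta_s$ in the same way. From now on, $\mathbb P_0$ also denotes the joint law of the transcript and these private paths.

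Let $\varepsilon_j=2^{-j}$, and choose $J\ge0$ with $4^{-J}\le1/n$. Define

- $\alpha^{[0]}=\alpha$ and $\alpha^{[J+1]}=0$;
- for $1\le j\le J$, $\alpha^{[j]}$ is $\alpha$ stopped when $\|\alpha_s\|$ first reaches $\varepsilon_j$.

By continuity and (4), $\|\alpha^{[j]}_s\|\le\varepsilon_j$. Define $\beta^{[j]}$ likewise. Telescoping gives, for every $(x,y)$,
$$\alpha(y)\beta(x)=\sum_{j=0}^J\Big\{\big(\alpha^{[j]}-\alpha^{[j+1]}\big)(y)\,\beta^{[j]}(x)+\big(\beta^{[j]}-\beta^{[j+1]}\big)(x)\,\alpha^{[j+1]}(y)\Big\}. \tag{6}$$

Each of these $2(J+1)$ terms has the form $L\cdot N$, where $L$ is the difference. Call the owner of $L$ the *leader* and the owner of $N$ the *follower*. For a term at scale $j$, at all times,
$$\|L\|\le\tfrac32\varepsilon_j,\qquad\|N\|\le\varepsilon_j .$$

For $j<J$, the term *starts* when the norm of the leader's original martingale first reaches $\varepsilon_{j+1}$. For $j=J$, it starts at the beginning of the leader's first turn. In either case, a term can start only during a turn of its leader, and $L=0$ until it starts.

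### A.3. The New Protocol and Proof of (a)

The protocol $\mathcal P'$ begins with a public coin $\kappa$. It selects each term at scale $j$ with probability $\omega_\kappa=4\rho\varepsilon_j^2$. These probabilities sum to at most $32\rho/3<1$. With the remaining probability, also denoted $\omega_\kappa$, it selects nothing.

The parties then run $\mathbb P_0$. If a term was selected and it starts, they do the following.

1. The leader interrupts the current turn and announces the start.
2. Point $i$ is shared, which makes a draw $(x,y)\sim q_i$ public. Let $\hat L_s$ and $\hat N_s$ be the corresponding entries of $L_s$ and $N_s$, divided by $2\varepsilon_j$.
3. The follower sends a sign $w$ with probability $(1+w\hat N_\sigma)/2$, where $\sigma$ is the time of the interruption.
4. The parties resume. The leader tilts his or her remaining private paths by the martingale $1+w\hat L_s$. The follower tilts by $(1+w\hat N_s)/(1+w\hat N_\sigma)$.

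To *tilt* by $M$ means the following. In each remaining turn, or remainder of a turn, the party draws the private paths with density $M_{\rm end}/M_{\rm start}$ relative to their original conditional law. Both martingales in step 4 are positive and bounded, so this is a probability density. Both equal $1$ at time $\sigma$ and change only in their owner's turns, so the densities multiply to their terminal values.

The coin and steps 1–3 add at most four to the depth. Point $i$ is shared at most once, and neither party uses it as an input. By the equivalence after (1), $\mathcal P'$ is a level-$i$ protocol.

Fix the selected term. On paths where it starts, the joint law of the paths, $(x,y)$ and $w$ is $\mathbb P_0$ multiplied by
$$q_i(x,y)\cdot\tfrac12\,(1+w\hat N)(1+w\hat L), \tag{7}$$
where $\hat L$ and $\hat N$ are terminal values. Summing over $w$ and $(x,y)$ gives the density
$$1+\frac{\mathbb E_{q_i}[LN]}{4\varepsilon_j^2}.$$
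This formula is also correct on paths where the term never starts, because $L=0$ there.

Averaging over $\kappa$ and using (6) gives the density $1+\rho\,\mathbb E_{q_i}[\alpha\beta]=\ell$. By (5), $\Pi$ has the correct law for every $Z$. This proves (a).

### A.4. Proof of (b)

Until the selected term starts, the process follows $\mathbb P_0$. Let $\alpha^*=\sup_s\|\alpha_s\|$. A seller-led term at scale $j<J$ starts only if $\varepsilon_j\le2\alpha^*$, and
$$\sum_j\varepsilon_j^2\,\mathbf 1\{\varepsilon_j\le2\alpha^*\}\le\tfrac{16}3(\alpha^*)^2 .$$
Doob's inequality for the submartingale $\|\alpha_s\|$ gives $\mathbb E_0(\alpha^*)^2\le4\,\mathbb E_0\|\alpha_\Pi\|^2$. The same holds for the learner. The two terms at scale $J$ contribute at most $8\rho/n$. Therefore
$$p_i\le\tfrac{256}3\,\rho\;\mathbb E_0\big[\|\alpha_\Pi\|^2+\|\beta_\Pi\|^2\big]+\frac{8\rho}n . \tag{8}$$

We next bound $\delta_i$ from below. Let $\mathbb P_{xy}$ be the law of $\Pi$ in $\mathcal P$ given $Z$ and $(X_i,Y_i)=(x,y)$. For fixed $Z$, the mutual information between $\Pi$ and $(X_i,Y_i)$ is
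$$\begin{aligned}
\sum_{x,y}q_i^{(K)}(x,y)\,\mathrm{KL}(\mathbb P_{xy}\|\mathbb P)
&\ge\Big(1-\frac1K\Big)\sum_{x,y}\mu(x)\nu(y)\,\mathrm{KL}(\mathbb P_{xy}\|\mathbb P)\\
&\ge\Big(1-\frac1K\Big)\sum_{x,y}\mu(x)\nu(y)\,\mathrm{KL}(\mathbb P_{xy}\|\mathbb P_0)\\
&=\Big(1-\frac1K\Big)\mathbb E_0\big[\mathrm{KL}(\nu_\Pi\|\nu)+\mathrm{KL}(\mu_\Pi\|\mu)\big].
\end{aligned}$$
The second inequality holds because $\mathbb P_0$ is the $\mu\otimes\nu$-average of the $\mathbb P_{xy}$. The equality holds because the posterior under $\mathbb P_0$ is a product.

Pinsker's inequality and (4) now give
$$\delta_i\ge2\Big(1-\frac1K\Big)\mathbb E_0\big[\|\alpha_\Pi\|^2+\|\beta_\Pi\|^2\big].$$
Since $K\ge100$, (8) yields
$$p_i\le50\rho\,(\delta_i+1/n)=\frac{\delta_i+1/n}{2\Lambda}.$$
This proves (b).

### A.5. Proof of (c)

The extra transcript $\Gamma$ is either $(\kappa,\mathrm{none})$ or $(\kappa,\tau,x,y,w)$. Here $\tau\in\{0,\dots,D-1\}$ is the depth in $\mathcal P$ of the interrupted node.

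The factor (7) is at most $2q_i(x,y)$. Integrating out the private paths and dividing by (5) gives
$$\Pr(\kappa,\mathrm{none}\mid\Pi,Z)\le\frac{\omega_\kappa}{\ell},\qquad \Pr(\kappa,\tau,x,y,w\mid\Pi,Z)\le\frac{2\,\omega_\kappa\,q_i(x,y)}{\ell}.$$
Compare these with the following distribution, which does not depend on $Z$:
$$Q(\kappa,\mathrm{none})=\frac{n\,\omega_\kappa}{n+1},\qquad Q(\kappa,\tau,x,y,w)=\frac{\omega_\kappa\,q_i(x,y)}{2D(n+1)} .$$
We obtain
$$I(\Gamma;Z\mid\Pi)\le\mathbb E\ln\frac{\Pr(\Gamma\mid\Pi,Z)}{Q(\Gamma)}\le-\mathbb E\ln\ell+\ln\Big(1+\frac1n\Big)+p_i\ln\big(4D(n+1)\big).$$
By (a) and (5), $\mathbb E\ln\ell$ is the average over $Z$ of $\mathrm{KL}(\mathbb P\|\mathbb P_0)$, so it is nonnegative. The right side is therefore at most $1/n+\Lambda p_i$. This proves (c). □

## B. Proof of Theorem 4.1

Append one message in which the learner announces the maximizer $\hat b$ in (2). The new conversation has depth at most $R$ and reveals at most $c+\ln k$ nats. The original conversation's revenue is at most
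$$R^{\mathcal D}=\mathbb E\big[\Phi(\hat b)\,v(q,\hat b)\big].$$
It suffices to reproduce the law of $\hat b$ within total variation $\epsilon$, for every $q$ in the prior's support.

For weak $q$, define
$$q_i^+=\mu_i\otimes\nu_i+K(q_i-\mu_i\otimes\nu_i).$$
Then $q_i^+\ge\frac12\mu_i\otimes\nu_i$, its marginals are $\mu_i$ and $\nu_i$, and its dilution is $q_i$.

Given draws from $q^+$, the mechanism of Theorem 3.1 reproduces $\hat b$ exactly. It uses at most $(c+\ln k+2)/\Lambda$ draws in expectation, and never more than $n$. Stop it, with an arbitrary output, if it asks for more than
$$T=\min\Big\{n,\Big\lfloor\frac{2(c+\ln k+2)}{\epsilon\Lambda}\Big\rfloor\Big\}$$
draws. By Markov's inequality, this happens with probability at most $\epsilon/2$.

To imitate a draw from $q_i^+$, share $r$ fresh points from the data set containing $i$, where
$$r=\Big\lceil\frac{2K^2}{\lambda^4}\ln\frac{2nK}{\lambda^2\epsilon}\Big\rceil .$$
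Let $\hat q$ be their empirical distribution, and let $\hat q^+=\mu_i\otimes\nu_i+K(\hat q-\mu_i\otimes\nu_i)$. This signed measure has total mass one, expectation $q_i^+$, and $\ell_1$-norm at most $2K-1$. If it is nonnegative, draw from it with a public coin. Otherwise return a fixed pair.

A negative entry requires $\hat q(x,y)<q_i(x,y)-\lambda^2/(2K)$ for one of at most $\lambda^{-2}$ pairs. By Hoeffding's inequality, this has probability at most
$$\lambda^{-2}e^{-r\lambda^4/(2K^2)}\le\frac{\epsilon}{2nK}.$$
Each imitated draw is therefore within total variation $\epsilon/(2n)$ of $q_i^+$.

The total error is at most $\epsilon$. The mechanism shares at most $t=Tr$ points, which has the stated order, and no data set runs out. Its value of (2) is at least $R^{\mathcal D}-\epsilon$, so it earns at least $R^{\mathcal D}-\epsilon-\mathbb E\Delta$. □

## C. Omitted Proofs in Section 5.2

We use the following result of Aaronson and Ambainis (2018).

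**Theorem C.1** *Any bounded-error randomized algorithm that adaptively queries $z\in\{\pm1\}^{2d}$ and distinguishes $\mathrm{Forr}(z)\ge3/5$ from $|\mathrm{Forr}(z)|\le1/100$ makes $\Omega(\sqrt d/\log d)$ queries.*

### C.1. Proof of Theorem 5.2

*Part 1.* Let $\xi_i=(n/t)X_iY_i$ if point $i$ is shared, and $\xi_i=0$ otherwise. The $\xi_i$ are independent, with means $q_i$ and variances at most $n/t$.

Let $P^\circ$ be $P$ with its diagonal set to zero. Its operator norm is at most $1$, because both $P$ and its diagonal lie between $0$ and the identity. Also $\|P^\circ\|_F^2\le d$.

The estimate $\xi^\top P^\circ\xi/n$ has absolute bias at most $\mathrm{tr}(P)/n\le d/n$. Its variance is at most
$$\frac1{n^2}\Big(\frac{4n}t\|P^\circ q\|_2^2+\frac{2n^2}{t^2}\|P^\circ\|_F^2\Big)\le\frac4t+\frac{2d}{t^2}.$$
These two bounds give the claim.

*Part 2.* Divide the points into $2d$ equal blocks. Let $P$ project onto the vectors that are constant on blocks and have block values $(a,Ha)$ for some $a\in\mathbb R^d$. If $q$ has block values $z=(g,h)\in\{\pm1\}^{2d}$, then
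$$f_P(q)=\frac{\|g+Hh\|_2^2}{4d}=\frac{1+\mathrm{Forr}(z)}2 .$$
The two cases of Theorem C.1 give $f_P(q)\ge0.8$ and $f_P(q)\le0.505$.

Suppose the conversation reveals at most $c$ nats for every $q$. Since $f_P$ has degree two, Theorem 5.1 gives a sharing mechanism with error $1/80$ that shares at most $(c+2)/\Lambda$ points in expectation. Each shared point can be generated with one query to $z$.

By Markov's inequality, with probability at least $4/5$ the estimate is within $1/8$ and at most $10(c+2)/\Lambda$ points are shared. Stopping at that many queries therefore distinguishes the two cases with probability at least $4/5$. Since $\Lambda\ge\ln d$, Theorem C.1 gives $c+2=\Omega(\sqrt d)$. □

### C.2. Proof of Corollary 5.3

Repeat the protocol a constant number of times to reduce its error to $1/20$, and let $c$ be the resulting number of bits. We may assume $c<n$. With all public coins at the root, the depth is then at most $n$.

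Let $q=z=(g,h)$ be an instance of Theorem C.1, and draw $(X,Y)$ with quality $z/K$. The entries of $X\odot Y$ are independent with means $z_i/K$. Hence $\mathrm{Forr}(X\odot Y)$ has mean $\mathrm{Forr}(z)/K^2$ and variance at most
$$\frac{\|H\|_F^2+\|Hg\|_2^2+\|Hh\|_2^2}{d^2}=\frac3d .$$
By Chebyshev's inequality, $(X,Y)$ satisfies the corresponding promise with probability $1-O(K^4/d)$.

For large $d$, the mechanism of Theorem 3.1 therefore identifies the case with probability at least $9/10$. It makes at most $(c+2)/\Lambda$ queries to $z$ in expectation. Stopping it at ten times this number leaves success probability at least $4/5$, and Theorem C.1 gives $c=\Omega(\sqrt d)$. □
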